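\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nm}[2]{\|#1\|_{#2}}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\Xn}{\widetilde X_q}
\newcommand{\Xz}{\widehat X_q}

\title{A short proof of the regularity criterion for\\ controlled chemotaxis-consumption models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega\subset\mathbb R^3$ be a bounded $C^2$ domain, $s\ge1$ and $q>5/2$. This paper concerns the Neumann problem for the system
$$\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c}$$
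in $Q=(0,T)\times\Omega$, with a control $f\in L^q(Q)$ and initial data in the trace space of strong solutions. Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho showed that a weak solution with $u^s\in L^q(Q)$ is the unique strong solution, and that it is bounded in terms of the data and the $L^q$ norms of $u^s$ and $f$. We give a short proof, with an explicit bound. It needs no bootstrap and no entropy inequality, and it treats all $s\ge1$ at once. Starting from maximal regularity for the heat equation at the single exponent $q$, it consists of a product estimate, a Picard iteration and a duality argument. We then recover the existence of optimal controls (for a coercive cost and a nonempty admissible set) and the existence and uniqueness of Lagrange multipliers at local optima.
\end{abstract}

\noindent{\bf Key words.} chemotaxis, consumption, regularity criterion, maximal regularity, optimal control.

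\noindent{\bf MSC codes.} 35B65, 35Q92, 49J20, 49K20, 92C17.

\section{Introduction}

Many cells orient their motion according to the concentration of a chemical signal. This behavior, called chemotaxis, has been modeled by parabolic systems since the work of Keller and Segel \cite{KS}. In the models considered here the cells are attracted by a substance that they consume.

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^3$ with boundary $\Gamma$, and put $Q=(0,T)\times\Omega$. The cell density $u$ and the chemical concentration $v$ are governed by
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c},\\[2pt]
\dn u|_\Gamma=\dn v|_\Gamma=0,\quad u(0)=u^0,\quad v(0)=v^0,
\end{array}\right.
\end{equation}
where $s\ge1$, $u^0,v^0\ge0$, and the control $f$ acts on a set $\Omega_c\subset\Omega$.

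We first recall some results for $f=0$; see \cite{LW} for a survey. Global weak solutions were constructed in \cite{TW} for $s=1$ in convex domains, and in \cite{CG} for $s\ge1$ without convexity. For $s=1$, Jiang, Wu and Zheng \cite{JWZ} obtained scale-invariant blow-up criteria for classical solutions. Also for $s=1$, a recent preprint of Shi, Wang and Yang \cite{SWY} obtains global classical solutions for smooth domains and smooth compatible data. These two works do not cover $s>1$ or the presence of a control.

For $f\in L^q(Q)$ with $q>5/2$, weak solutions of \eqref{P} were constructed in \cite{GVweak}. Optimality conditions require more regular states, and in three dimensions these are usually obtained from a regularity criterion. This was done in \cite{GMR} and \cite{GMRV} for chemorepulsion models, in \cite{LV} for a chemotaxis-Navier-Stokes model, and by Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GV} for \eqref{P}, with the criterion $u^s\in L^q(Q)$.

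The proof in \cite[Section 3]{GV} uses two nested bootstraps, one for $\nabla u$ and one for $u$, based on a scale of parabolic embeddings. The resulting bound depends on $\nm{\nabla u}{L^{5/4}(Q)}$. This dependence is then removed by an entropy inequality for $(u,\sqrt{v+\alpha^2})$, which relies on \cite{CG,GVweak}, with separate arguments for $s<2$ and $s\ge2$. Our objective is to prove the same theorem without any of these steps.

\subsection{Main contributions of the paper}

The standing hypotheses, slightly weaker than those of \cite{GV}, are
\begin{equation}\label{H}
\Gamma \text{ is of class } C^2,\qquad \Omega_c\subset\Omega \text{ is measurable},\qquad s\ge1,\qquad 5/2<q<\infty .
\end{equation}
We use the Banach spaces
\begin{gather*}
X_q=\{w\in L^q(0,T;W^{2,q}(\Omega)) : \partial_t w\in L^q(Q)\},\\
\Xn=\{w\in X_q:\dn w|_\Gamma=0\},\qquad \Xz=\{w\in\Xn : w(0)=0\},
\end{gather*}
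and the trace space $Y=\{w(0):w\in\Xn\}$ with the quotient norm. The two notions of solution are those of \cite{GV}. A prime on an exponent denotes its conjugate.

\begin{definition}[Weak solution]\label{def:weak}
Let $r=\min\{5s/(3+s),2\}\in[5/4,2]$. A weak solution of \eqref{P} is a pair of nonnegative functions with
\begin{gather*}
u^s\in L^\infty(0,T;L^1)\cap L^{5/3}(Q),\quad u\in L^r(0,T;W^{1,r}),\quad \partial_tu\in L^r(0,T;(W^{1,r'})'),\\
v\in L^\infty(Q)\cap L^\infty(0,T;H^1)\cap L^4(0,T;W^{1,4})\cap L^2(0,T;H^2),\quad \partial_tv\in L^{5/3}(Q),
\end{gather*}
such that the initial conditions hold, $v$ satisfies its equation a.e.\ in $Q$ with $\dn v|_\Gamma=0$, and
\begin{equation}\label{weak}
\int_0^T\langle\partial_tu,\varphi\rangle+\int_Q\nabla u\cdot\nabla\varphi=\int_Qu\,\nabla v\cdot\nabla\varphi
\qquad\forall\,\varphi\in L^{r'}(0,T;W^{1,r'}).
\end{equation}
\end{definition}

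\begin{definition}[Strong solution]
A strong solution of \eqref{P} is a pair of nonnegative functions $u,v\in\Xn$ that satisfy the initial conditions and solve both equations a.e.\ in $Q$.
\end{definition}

\begin{remark}
By the definition of $Y$, a strong solution can exist only if $u^0,v^0\in Y$, so nothing is lost by assuming this. For $q<3$ one has $Y=W^{2-2/q,q}(\Omega)$, the space of data used in \cite{GV}. For $q\ge3$, membership in $Y$ also includes a compatibility condition, left implicit in \cite{GV}. When $q>3$ it reads $\dn u^0|_\Gamma=\dn v^0|_\Gamma=0$; see \cite{DHP}.
\end{remark}

The main theorem is the criterion of \cite{GV}, with an explicit bound.

\begin{theorem}[Regularity criterion]\label{thm:main}
Assume \eqref{H}, $u^0,v^0\in Y$ and $f\in L^q(Q)$. Every weak solution $(u,v)$ of \eqref{P} with $u^s\in L^q(Q)$ is a strong solution, and there is no other strong solution. Moreover, with $C=C(\Omega,T,q)$,
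\begin{equation}\label{est}
\begin{gathered}
\nm{v}{X_q}\le R:=C\,(1+\nm{v^0}{Y})\exp\!\Big(C\big(\nm{u^s}{L^q(Q)}+\nm{f}{L^q(Q)}\big)^q\Big),\\
\nm{u}{X_q}\le C\,\nm{u^0}{Y}\exp(CR^q).
\end{gathered}
\end{equation}
In particular, $\nm{(u,v)}{X_q\times X_q}\le\mathcal K(\nm{u^s}{L^q(Q)},\nm{f}{L^q(Q)})$, where $\mathcal K$ is continuous and increasing in each variable.
\end{theorem}

The idea is to avoid improving the regularity of $u$ step by step. As in \cite{GV}, the hypothesis gives $v\in X_q$ at once. At each fixed time we then have
$$\nm{\nabla\cdot(w\nabla v)}{L^q}\le C\nm{v}{W^{2,q}}\nm{w}{Y},$$
and $\nm{v}{W^{2,q}}^q$ is integrable in time. Since $\nm{w(t)}{Y}$ is controlled by maximal regularity, Picard iteration solves the $u$-equation, viewed as a linear equation, directly in $X_q$. The same iteration solves the adjoint equation, and this shows that the solution so constructed is $u$.

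These tools are classical. The $L^q$ theory of parabolic equations with unbounded lower order coefficients goes back to \cite[Chapter IV]{LSU}, and Lemma \ref{lem:lin} is an elementary variant of perturbation results for maximal regularity such as those of Amann \cite{Am04}. We prove it in full and use no result from these two sources. In chemotaxis, the closest work is \cite{GMRV}, on a chemorepulsion model with a weaker notion of strong solution. There a weak solution is also identified with a more regular one by duality, as part of a bootstrap argument. Our contribution is to observe that for \eqref{P} a single linear lemma, at a single exponent, gives the regularity, the estimate and the uniqueness.

The same lemma serves for the control problem of \cite{GV}. Fix nonnegative $u^0,v^0\in Y$, a closed convex set $\mathcal F\subset L^q(Q)$, targets $u_d\in L^{sq}(Q)$, $v_d\in L^2(Q)$, and weights $\gamma_u>0$, $\gamma_v,\gamma_f\ge0$. Write $Q_c=(0,T)\times\Omega_c$. The problem is to minimize
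$$J(u,v,f)=\frac{\gamma_u}{sq}\int_Q|u-u_d|^{sq}+\frac{\gamma_v}{2}\int_Q|v-v_d|^2+\frac{\gamma_f}{q}\int_{Q_c}|f|^q$$
over the set $S_{ad}\subset X_q\times X_q\times L^q(Q)$ of triples such that $f\in\mathcal F$ and $(u,v)$ is a strong solution of \eqref{P}.

\begin{theorem}[Existence of optimal control]\label{thm:opt}
Assume \eqref{H} and $S_{ad}\ne\emptyset$. Assume also that either $\mathcal F$ is bounded, or $\gamma_f>0$ and the elements of $\mathcal F$ vanish outside $Q_c$. Then $J$ attains its minimum on $S_{ad}$.
\end{theorem}

Neither $J$ nor \eqref{P} involves the values of $f$ outside $Q_c$. The normalization of these values is tacit in \cite{GV}, where a bound on $J$ is used to bound $f$ in $L^q(Q)$.

Given $(\bar u,\bar v,\bar f)\in S_{ad}$, put $g_\lambda=\gamma_u|\bar u-u_d|^{sq-2}(\bar u-u_d)$ and $g_\eta=\gamma_v(\bar v-v_d)$, and define the linearized operator $L=(L_1,L_2)$ by
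\begin{align*}
L_1(U,V)&=\partial_tU-\Delta U+\nabla\cdot(U\nabla\bar v)+\nabla\cdot(\bar u\nabla V),\\
L_2(U,V)&=\partial_tV-\Delta V+(\bar u^s-\bar f1_{\Omega_c})V+s\bar u^{s-1}\bar v\,U .
\end{align*}

\begin{theorem}[Existence of Lagrange multipliers]\label{thm:lag}
Assume \eqref{H} and let $(\bar u,\bar v,\bar f)$ be a local minimizer of $J$ on $S_{ad}$. Exactly one pair $(\lambda,\eta)\in L^{q'}(Q)^2$ solves the adjoint system in the very weak sense, that is,
\begin{equation}\label{adj}
\int_Q\big(\lambda\,L_1(U,V)+\eta\,L_2(U,V)\big)=\int_Q(g_\lambda U+g_\eta V)\qquad\forall\,U,V\in\Xz .
\end{equation}
This pair satisfies
\begin{equation}\label{vi}
\int_{Q_c}\big(\gamma_f|\bar f|^{q-2}\bar f+\bar v\,\eta\big)(f-\bar f)\ge0\qquad\forall f\in\mathcal F .
\end{equation}
\end{theorem}

We do not revisit the supplementary result of \cite{GV} on further regularity of $(\lambda,\eta)$.

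Section \ref{sec:pre} recalls the heat equation and proves the product estimate. Theorem \ref{thm:main} is proved in Section \ref{sec:reg}. Sections \ref{sec:opt} and \ref{sec:lag}, which are not needed for it, prove Theorems \ref{thm:opt} and \ref{thm:lag}.

\section{Notation and preliminary results}\label{sec:pre}

Function spaces are taken over $\Omega$ when no domain is shown, and $C$ denotes constants that depend only on $\Omega$, $T$ and $q$. Let $D=\{w\in W^{2,q}:\dn w|_\Gamma=0\}$. By the trace theorem \cite[Theorem III.4.10.2]{Am95}, $Y$ is the real interpolation space $(L^q,D)_{1-1/q,q}$ and
$$\Xn\hookrightarrow C([0,T];Y),\qquad Y\hookrightarrow (L^q,W^{2,q})_{1-1/q,q}=W^{2-2/q,q}.$$
For $w\in\Xn$ and $t\in[0,T]$ we set
$$N_t(w)=\sup_{0\le\tau\le t}\nm{w(\tau)}{Y}^q+\int_0^t\big(\nm{\partial_tw}{L^q}^q+\nm{w}{W^{2,q}}^q\big).$$
Thus $N_T^{1/q}$ is an equivalent norm on $\Xn$. The only parabolic result that we quote is maximal regularity for the heat equation.

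\begin{lemma}[{\cite[Theorem 10.22]{FN}}]\label{lem:heat}
For $h\in L^q(Q)$ and $w^0\in Y$ there is a unique $w\in\Xn$ with $\partial_tw-\Delta w=h$ and $w(0)=w^0$. For some $M=M(\Omega,T,q)$,
\begin{equation}\label{mr}
N_t(w)\le M\Big(\nm{w^0}{Y}^q+\int_0^t\nm{h}{L^q}^q\Big),\qquad 0\le t\le T.
\end{equation}
\end{lemma}

\begin{remark}\label{rem:heat}
Testing the difference of two solutions with itself shows that, on any interval $(0,t)$, this Neumann problem has at most one solution in the larger class $L^2(0,t;H^2)\cap H^1(0,t;L^2)$. In particular, \eqref{mr} follows from the usual case $t=T$, because replacing $h$ by $h1_{(0,t)}$ does not change $w$ on $[0,t]$.
\end{remark}

\begin{lemma}[Product estimate]\label{lem:prod}
We have $Y\hookrightarrow C(\overline\Omega)$, and for $a\in L^q$, $z\in W^{2,q}$ and $w\in Y$,
$$\nm{aw}{L^q}\le C\nm{a}{L^q}\nm{w}{Y},\qquad
\nm{\nabla z\cdot\nabla w}{L^q}+\nm{\nabla\cdot(w\nabla z)}{L^q}\le C\nm{z}{W^{2,q}}\nm{w}{Y}.$$
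\end{lemma}

\begin{proof}
The Sobolev embeddings
\begin{equation}\label{sob}
W^{2-2/q,q}\hookrightarrow C(\overline\Omega),\qquad W^{2-2/q,q}\hookrightarrow W^{1,6q/5},\qquad W^{2,q}\hookrightarrow W^{1,6q}
\end{equation}
hold, and are compact, if $2-\frac5q>0$, $\;2-\frac5q>1-\frac5{2q}$ and $2-\frac3q>1-\frac1{2q}$, respectively. Each of these conditions is equivalent to $q>5/2$. By H\"older's inequality,
$$\nm{aw}{L^q}\le\nm{a}{L^q}\nm{w}{L^\infty},\qquad \nm{\nabla z\cdot\nabla w}{L^q}\le\nm{\nabla z}{L^{6q}}\nm{\nabla w}{L^{6q/5}}.$$
Finally, $\nabla\cdot(w\nabla z)=w\Delta z+\nabla z\cdot\nabla w$.
\end{proof}

\section{Regularity criterion}\label{sec:reg}

We first prove the linear lemma and its consequence for systems, and then deduce Theorem \ref{thm:main}.

\begin{lemma}\label{lem:lin}
Let $B:\Xn\to L^q(Q)$ be linear, and suppose that for some nonnegative $k\in L^1(0,T)$,
\begin{equation}\label{B}
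\int_0^t\nm{Bw}{L^q}^q\le\int_0^tk\,\nm{w}{Y}^q\qquad\forall\,w\in\Xn,\ t\in[0,T].
\end{equation}
For $h\in L^q(Q)$ and $w^0\in Y$ there is a unique $w\in\Xn$ with $\partial_tw-\Delta w=Bw+h$ and $w(0)=w^0$. It satisfies
\begin{equation}\label{lin}
N_t(w)\le C\exp\big(C\nm{k}{L^1(0,T)}\big)\Big(\nm{w^0}{Y}^q+\int_0^t\nm{h}{L^q}^q\Big),\qquad0\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
For $w\in\Xn$, let $\Phi w\in\Xn$ solve the heat equation with source $Bw+h$ and initial value $w^0$. By \eqref{mr} and \eqref{B},
$$N_t(\Phi w-\Phi z)\le M\int_0^tk(\tau)\,N_\tau(w-z)\,d\tau .$$
Iterating gives $N_t(\Phi^nw-\Phi^nz)\le\frac1{n!}\big(M\int_0^tk\big)^nN_T(w-z)$. Hence some power of $\Phi$ is a contraction of $\Xn$, and $\Phi$ has a unique fixed point $w$. Again by \eqref{mr} and \eqref{B},
$$N_t(w)\le2^qM\Big(\nm{w^0}{Y}^q+\int_0^t\nm{h}{L^q}^q+\int_0^tk(\tau)\,N_\tau(w)\,d\tau\Big),$$
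and Gronwall's lemma gives \eqref{lin}.
\end{proof}

By Lemma \ref{lem:prod}, if $a\in L^q(Q)$ and $v\in X_q$, then \eqref{B} holds for
\begin{align}
&Bw=aw, &&\text{with } k(t)=C\nm{a(t)}{L^q}^q,\label{B1}\\
&Bw=-\nabla\cdot(w\nabla v)\ \text{ and }\ Bw=\nabla v\cdot\nabla w, &&\text{with } k(t)=C\nm{v(t)}{W^{2,q}}^q.\label{B2}
\end{align}

\begin{lemma}\label{lem:sys}
Let $u,v\in\Xn$ and $a,b,g_U,g_V\in L^q(Q)$. There is a unique $(U,V)\in\Xz\times\Xz$ with
\begin{equation}\label{sys}
\partial_tU-\Delta U+\nabla\cdot(U\nabla v)+\nabla\cdot(u\nabla V)=g_U,\qquad \partial_tV-\Delta V-aV+bU=g_V .
\end{equation}
\end{lemma}

\begin{proof}
Let $Sh\in\Xz$ be the solution of $\partial_tV-\Delta V=aV+h$ given by Lemma \ref{lem:lin} and \eqref{B1}. The second equation says that $V=Sg_V-S(bU)$, and the first then becomes
$$\partial_tU-\Delta U=BU+g_U-\nabla\cdot(u\nabla Sg_V),\qquad BU:=-\nabla\cdot(U\nabla v)+\nabla\cdot\big(u\nabla S(bU)\big).$$
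By Lemma \ref{lem:prod} and \eqref{lin}, with constants $C_i$ that also depend on $u$ and $a$,
$$\int_0^t\nm{\nabla\cdot(u\nabla S(bU))}{L^q}^q\le C_1N_t(S(bU))\le C_2\int_0^t\nm{b}{L^q}^q\nm{U}{Y}^q .$$
Together with \eqref{B2}, this shows that $B$ satisfies \eqref{B}. So Lemma \ref{lem:lin} gives a unique $U$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent{\bf Step 1: Regularity of $v$.}
Put $a=f1_{\Omega_c}-u^s\in L^q(Q)$. Since $v\in L^\infty(Q)\cap L^2(0,T;H^2)$, we have $av\in L^q(Q)$ and $\partial_tv=\Delta v+av\in L^2(Q)$. By Remark \ref{rem:heat}, $v$ is the solution given by Lemma \ref{lem:heat} for $h=av$ and $w^0=v^0$. Hence $v\in\Xn$, and Lemma \ref{lem:lin} with \eqref{B1} gives $\nm{v}{X_q}\le R$.

\medskip
\noindent{\bf Step 2: Regularity of $u$.}
By Lemma \ref{lem:lin} with \eqref{B2}, there is $w\in\Xn$ such that
$$\partial_tw-\Delta w=-\nabla\cdot(w\nabla v),\qquad w(0)=u^0,\qquad \nm{w}{X_q}\le C\nm{u^0}{Y}\exp(CR^q).$$
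We show that $d=u-w$ vanishes. Note that $d\in L^q(Q)$, because $u\in L^{sq}(Q)$. Since $\dn w=\dn v=0$ on $\Gamma$, identity \eqref{weak} holds with $w$ in place of $u$. It therefore holds with $d$ in place of $u$, and $d(0)=0$.

Let $\varphi\in C^1([0,T];D)$ with $\varphi(T)=0$. This is an admissible test function, because $r'\le5$ and so $D\hookrightarrow W^{1,r'}$ by \eqref{sob}. We integrate by parts in time and in space. (Green's formula $\int_\Omega\nabla d\cdot\nabla\varphi=-\int_\Omega d\,\Delta\varphi$ extends from smooth $d$ to $d\in W^{1,r}$ by density, as $W^{1,r}\hookrightarrow L^2$.) This gives
\begin{equation}\label{dual}
\int_Qd\,\big(\partial_t\varphi+\Delta\varphi+\nabla v\cdot\nabla\varphi\big)=0 .
\end{equation}
By Lemma \ref{lem:prod}, the left side is continuous in $\varphi\in\Xn$. Any $\varphi\in\Xn$ with $\varphi(T)=0$ is a limit in $\Xn$ of the above test functions: extend it by zero for $t>T$ and take $\int\rho_\varepsilon(\sigma)\varphi(t+\sigma)\,d\sigma$, with mollifiers $\rho_\varepsilon$ supported in $(0,\varepsilon)$. Hence \eqref{dual} holds for all such $\varphi$.

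After the change $t\mapsto T-t$, Lemma \ref{lem:lin} with \eqref{B2} provides $\varphi\in\Xn$ with
$$\partial_t\varphi+\Delta\varphi+\nabla v\cdot\nabla\varphi=d,\qquad\varphi(T)=0 .$$
For this $\varphi$, \eqref{dual} reads $\int_Qd^2=0$. Thus $u=w$, so $(u,v)$ is a strong solution and \eqref{est} holds.

\medskip
\noindent{\bf Step 3: Uniqueness.}
Let $(u_1,v_1)$ be any strong solution with the same data and control. Then $(U,V)=(u_1-u,v_1-v)\in\Xz\times\Xz$ satisfies
$$\partial_tU-\Delta U+\nabla\cdot(U\nabla v_1)+\nabla\cdot(u\nabla V)=0,\qquad\partial_tV-\Delta V-aV+bU=0,$$
where $b=v_1(u_1^s-u^s)/(u_1-u)$, with $b=0$ where $u_1=u$. The function $b$ is bounded, since $u,u_1,v_1$ are bounded and $s\ge1$. Lemma \ref{lem:sys} gives $U=V=0$. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{sec:opt}

As in \cite{GV}, we use the direct method. Along a minimizing sequence $(u_n,v_n,f_n)$, both $u_n^s$ and $f_n$ are bounded in $L^q(Q)$. Strong solutions are weak solutions, so \eqref{est} bounds $u_n$ and $v_n$ in $\Xn$. A subsequence converges weakly in $\Xn\times\Xn\times L^q(Q)$ to some $(\bar u,\bar v,\bar f)$, and $\bar f\in\mathcal F$ because $\mathcal F$ is closed and convex.

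The embeddings \eqref{sob} are compact and the time derivatives are bounded in $L^q(Q)$. By the Arzel\`a--Ascoli theorem, $u_n$ and $v_n$ therefore converge strongly in $C([0,T];C(\overline\Omega)\cap W^{1,6q/5})$. The signs and the initial values pass to the limit, and $u_n^sv_n$ converges uniformly. Each of $u_n\Delta v_n$, $\nabla u_n\cdot\nabla v_n$ and $v_nf_n$ is the product of a strongly and a weakly convergent factor. By the H\"older inequalities in the proof of Lemma \ref{lem:prod}, each converges weakly in $L^q(Q)$ to the product of the limits. Hence $(\bar u,\bar v,\bar f)\in S_{ad}$. It is a minimizer because $J$ is weakly lower semicontinuous. \qed

\section{First order necessary conditions}\label{sec:lag}

We prove Theorem \ref{thm:lag} by duality and the implicit function theorem, following the strategy used in \cite{GMRV} for chemorepulsion.

\medskip
\noindent{\bf Step 1: Existence and uniqueness of $(\lambda,\eta)$.}
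The operator $L:\Xz\times\Xz\to L^q(Q)^2$ is bounded by Lemma \ref{lem:prod} and bijective by Lemma \ref{lem:sys}. Hence $L$ and its adjoint $L^*$ are isomorphisms. Since $g_\lambda,g_\eta\in L^1(Q)$ and $\Xz\hookrightarrow C(\overline Q)$, the right side of \eqref{adj} is a bounded functional $\ell$ on $\Xz\times\Xz$. So \eqref{adj}, which reads $L^*(\lambda,\eta)=\ell$, has exactly one solution in $L^{q'}(Q)^2$.

\medskip
\noindent{\bf Step 2: Admissible variations.}
Fix $f\in\mathcal F$ and let $f_\varepsilon=\bar f+\varepsilon(f-\bar f)$. Replace $u^s$ by $|u|^{s-1}u$ in \eqref{P}, and let $G(U,V,\varepsilon)$ be the pair of residuals of the two equations at $(\bar u+U,\bar v+V,f_\varepsilon)$. The map $G:\Xz\times\Xz\times\mathbb R\to L^q(Q)^2$ is $C^1$, since it is built from bounded linear and bilinear maps and from superposition with a $C^1$ function on $C(\overline Q)$. It vanishes at the origin, where its derivative in $(U,V)$ is $L$. The implicit function theorem gives a $C^1$ curve of solutions $(u_\varepsilon,v_\varepsilon)$ through $(\bar u,\bar v)$, whose derivative $(\dot u,\dot v)$ at $\varepsilon=0$ satisfies
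\begin{equation}\label{der}
L(\dot u,\dot v)=\big(0,(f-\bar f)\,\bar v\,1_{\Omega_c}\big).
\end{equation}

These solutions are nonnegative. Indeed, test the first equation with $y=\min\{u_\varepsilon,0\}$ and put $c=-\frac12\Delta v_\varepsilon$, or test the second with $y=\min\{v_\varepsilon,0\}$ and put $c=f_\varepsilon1_{\Omega_c}-|u_\varepsilon|^{s-1}u_\varepsilon$. In both cases $c\in L^q(Q)$ and $y(0)=0$. Using $\nm{y}{L^{10/3}}\le C\nm{y}{L^2}^{2/5}\nm{y}{H^1}^{3/5}$ and Young's inequality, we get
$$\frac12\frac{d}{dt}\nm{y}{L^2}^2+\nm{\nabla y}{L^2}^2=\int_\Omega c\,y^2\le\nm{c}{L^{5/2}}\nm{y}{L^{10/3}}^2\le\nm{y}{H^1}^2+C\nm{c}{L^{5/2}}^{5/2}\nm{y}{L^2}^2 .$$
Gronwall's lemma gives $y=0$. Therefore $(u_\varepsilon,v_\varepsilon,f_\varepsilon)\in S_{ad}$ for small $\varepsilon\ge0$.

\medskip
\noindent{\bf Step 3: The optimality condition.}
By local minimality,
$$0\le\frac{d}{d\varepsilon}J(u_\varepsilon,v_\varepsilon,f_\varepsilon)\Big|_{\varepsilon=0}=\int_Q(g_\lambda\dot u+g_\eta\dot v)+\gamma_f\int_{Q_c}|\bar f|^{q-2}\bar f\,(f-\bar f).$$
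By \eqref{adj} and \eqref{der}, the first integral on the right equals $\int_{Q_c}\bar v\,\eta\,(f-\bar f)$. This proves \eqref{vi}. \qed

\begin{thebibliography}{99}

\bibitem{Am95} H. Amann, \emph{Linear and Quasilinear Parabolic Problems, Vol.~I}, Birkh\"auser, 1995.

\bibitem{Am04} H. Amann, \emph{Maximal regularity for nonautonomous evolution equations}, Adv. Nonlinear Stud. 4 (2004), 417--430.

\bibitem{CG} A. L. Corr\^ea Vianna Filho and F. Guill\'en-Gonz\'alez, \emph{Uniform in time solutions for a chemotaxis with potential consumption model}, Nonlinear Anal. Real World Appl. 70 (2023).

\bibitem{DHP} R. Denk, M. Hieber and J. Pr\"uss, \emph{Optimal $L^p$-$L^q$-estimates for parabolic boundary value problems with inhomogeneous data}, Math. Z. 257 (2007), 193--224.

\bibitem{FN} E. Feireisl and A. Novotn\'y, \emph{Singular Limits in Thermodynamics of Viscous Fluids}, Birkh\"auser, 2009.

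\bibitem{GV} F. Guill\'en-Gonz\'alez and A. L. Corr\^ea Vianna Filho, \emph{An optimal control problem subject to strong solutions of chemotaxis-consumption models}, arXiv preprint, February 2023.

\bibitem{GVweak} F. Guill\'en-Gonz\'alez and A. L. Corr\^ea Vianna Filho, \emph{Optimal control related to weak solutions of a chemotaxis-consumption model}, arXiv:2211.14612.

\bibitem{GMR} F. Guill\'en-Gonz\'alez, E. Mallea-Zepeda and M. A. Rodr\'iguez-Bellido, \emph{A regularity criterion for a 3D chemo-repulsion system and its application to a bilinear optimal control problem}, arXiv:1808.09294.

\bibitem{GMRV} F. Guill\'en-Gonz\'alez, E. Mallea-Zepeda, M. A. Rodr\'iguez-Bellido and E. J. Villamizar-Roa, \emph{Optimal bilinear control restricted to the three-dimensional chemo-repulsion model with potential production}, arXiv:2603.18900.

\bibitem{JWZ} J. Jiang, H. Wu and S. Zheng, \emph{Blow-up for a three dimensional Keller--Segel model with consumption of chemoattractant}, arXiv:1610.06684.

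\bibitem{KS} E. F. Keller and L. A. Segel, \emph{Model for chemotaxis}, J. Theoret. Biol. 30 (1971), 225--234.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LW} J. Lankeit and M. Winkler, \emph{Depleting the signal: Analysis of chemotaxis-consumption models -- A survey}, arXiv:2304.02449.

\bibitem{LV} J. L\'opez-R\'ios and E. J. Villamizar-Roa, \emph{An optimal control problem related to a 3D-chemotaxis-Navier-Stokes model}, ESAIM Control Optim. Calc. Var. 27 (2021), article 58.

\bibitem{SWY} F. Shi, W. Wang and G. Yang, \emph{Global classical solutions for chemotaxis with signal consumption in bounded domains of arbitrary dimension}, arXiv:2612.03707.

\bibitem{TW} Y. Tao and M. Winkler, \emph{Eventual smoothness and stabilization of large-data solutions in a three-dimensional chemotaxis system with consumption of chemoattractant}, J. Differential Equations 252 (2012), 2520--2543.

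\end{thebibliography}

\end{document}
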